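\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Rf}{\mathfrak R^{\rm fix}}
\newcommand{\Ra}{\mathfrak R^{\rm ad}}
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\agr}{\operatorname{agr}}
\newcommand{\supp}{\operatorname{supp}}

\title{\textbf{Workload Tails Beyond Binary Actions:\\ Linear and Quadratic Prices of Evaluation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu showed that $m$ exact probes of a binary decision kernel leave a minimax error equal to half the workload mass outside the $m$ largest atoms, whether or not the probes are adaptive. We ask what replaces this law when there are $a$ actions, and find two different laws. Reaching total-variation error $1-\theta$ on a task state has price $a\theta-1$ in fixed probes and $\theta(a\theta-1)$ in adaptive probes. The first price gives the exact radius on every workload whenever $a-1$ divides $m$. The second gives a lower bound for every workload, action space and budget, and $O(m+\log^2a)$ adaptive probes attain it. Adaptivity helps for every $a\ge4$ and can save a factor of order $a$ in probes. For large action spaces we also obtain sharp constants. If the atomic masses decay like $i^{-\alpha}$, the ratio of adaptive to fixed radius tends to $\frac12(1-\frac1{2\alpha})^{-\alpha}$, and two rounds of probes suffice.
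\end{abstract}

\section{Evaluation as a probe-allocation problem}

An evaluator sees a deployed system through its scores on finitely many tasks. Liu \cite{liu} computes how much behavior these scores must leave unresolved when the system has one policy and two actions. The best procedure reads the $m$ most likely task states and guesses on the rest. Its error is $\frac12\tau_m(q)$, where $\tau_m(q)$ is the workload mass of the unread states.

Language models usually choose among more than two answers, tools or tokens. With $a$ actions, reading a state takes $a-1$ probes, and it also becomes possible to read a state partially. Is it still optimal to read the most likely states in full? Is it still useless to choose later probes in the light of earlier scores?

Both answers follow from the price, in probes, of reaching agreement $\theta=1-\TV$ on one state:
\[
\boxed{\text{fixed probes: }a\theta-1}
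\qquad\qquad
\boxed{\text{adaptive probes: }\theta\,(a\theta-1)}
\]
Under a linear price, the whole budget goes to the head of the workload. Under a quadratic price, the budget is spread into the tail.

We establish this in three steps. Theorem~\ref{thm:fixed} proves the linear law by a fixed-point argument, which replaces the central symmetry used in the binary case. Theorem~\ref{thm:adaptive} proves the quadratic law for all workloads and action spaces, up to a universal factor and an additive $O(\log^2a)$ in the budget. Theorems~\ref{thm:large} and~\ref{thm:power} reduce the factor to at most $9/8$ for large action spaces, and remove it for power-law workloads.

\section{Probes, agreement, and prices}

We use the model of \cite{liu} with action space $[a]=\{1,\dots,a\}$, $a\ge2$. The workload is a standard probability space $(\mathcal X,\Sigma,q)$. Its atoms $x_1,x_2,\dots$ have masses $p_1\ge p_2\ge\cdots$, padded with zeros if there are finitely many. Put $\tau_k(q)=1-\sum_{i\le k}p_i$ for integers $k\ge0$, and interpolate linearly for real $k$. Logarithms are to base two.

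The unknown capability envelope is a singleton $\{d\}$, where $d$ is a measurable map from $\mathcal X$ to the simplex $\Delta_a$ of distributions on $[a]$. Write $d_{ij}=d(j\mid x_i)$. A \emph{probe} consists of a task law with $X$-marginal $q$, a finite target $Y$, and a bounded loss $\ell$. It returns the exact risk of $d$, which is affine in $d$.

Every linear form $\sum_{i\le n,j}u_{ij}d_{ij}$ on finitely many atoms can be read with one probe. Take $Y=i$ at $x_i$ for $i\le n$ and $Y=0$ elsewhere, and set $\ell(j,i)=K+u_{ij}/p_i$ and $\ell(j,0)=K$ for a large constant $K$.

\begin{definition}[Fixed and adaptive radii]
A deterministic procedure makes at most $m$ probes and outputs a kernel $c$. Its error is the supremum over $d$ of
\[
d_q(c,d)=\int\TV\bigl(c(\cdot\mid x),d(\cdot\mid x)\bigr)\,dq(x).
\]
The infimum of this error is $\Rf_m(q,a)$ when all probes are chosen in advance, and $\Ra_m(q,a)$ when each may depend on earlier answers.
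\end{definition}

The distance $d_q(c,d)$ is the largest error made when $c$ is used to predict the risk of $d$ on a held-out task with marginal $q$ and losses in $[0,1]$. For $c,v\in\Delta_a$ we call
\[
\agr(c,v)=\sum_j\min(c_j,v_j)=1-\TV(c,v)
\]
their \emph{agreement}. A uniform guess always has agreement at least $1/a$.

\begin{definition}[Allocation radii]
For a price function $f$ on $[1/a,1]$ and a real budget $m\ge0$, consider
\begin{equation}\label{eq:alloc}
1-\frac1a-\sup\Bigl\{\sum_ip_i\Bigl(\theta_i-\frac1a\Bigr):\ \frac1a\le\theta_i\le1,\ \sum_if(\theta_i)\le m\Bigr\}.
\end{equation}
Denote this by $\Lambda_m(q,a)$ when $f(\theta)=a\theta-1$, and by $W_m(q,a)$ when $f(\theta)=\theta(a\theta-1)$.
\end{definition}

Define also
\[
\sigma_k(q)=1-\sup\Bigl\{\sum_ip_i\theta_i:\ 0\le\theta_i\le1,\ \sum_i\theta_i^2\le k\Bigr\}.
\]
Substituting $\eta=(a\theta-1)/(a-1)$ in \eqref{eq:alloc} and using $\eta\le\theta$ gives
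\begin{equation}\label{eq:tails}
\Lambda_m=\Bigl(1-\frac1a\Bigr)\tau_{m/(a-1)}(q),
\qquad
W_m\ge\Bigl(1-\frac1a\Bigr)\sigma_{m/(a-1)}(q).
\end{equation}
All proofs are in Appendix Module I.

\section{Limits of fixed evaluation}

\begin{theorem}[Linear workload-tail law]\label{thm:fixed}
For all $q$, $a$ and $m$,
\[
\Rf_m(q,a)\ge\Bigl(1-\frac1a\Bigr)\tau_{m/(a-1)}(q).
\]
Equality holds if $m=k(a-1)+r$ with integers $k\ge0$ and $0\le r<a-1$ such that $r+1$ divides $a$. In particular,
\[
\Rf_{k(a-1)}(q,a)=\Bigl(1-\frac1a\Bigr)\tau_k(q).
\]
\end{theorem}

A pair of indistinguishable kernels cannot force an error above $1/2$. The proof constructs a distribution over indistinguishable kernels whose supports are small and, in each state, are spread evenly over the actions. For a single state, Tverberg's theorem gives an exact answer at every budget.

\begin{proposition}[One task state]\label{prop:one}
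If $q$ is a point mass, then
\[
\Rf_m(q,a)=1-\frac1{\lceil a/(m+1)\rceil},
\qquad
\Ra_m(q,a)\ge1-\frac1{\lceil a/2^m\rceil}.
\]
\end{proposition}

\section{Adaptive evaluation}

\subsection{The quadratic price}

The binary law holds for adaptive probes too. Its direct extension already fails for four-choice questions.

\begin{proposition}[Failure of the linear law]\label{prop:four}
For every $a\ge4$ there are a uniform finite workload $q$ and an integer $k$ such that
$\Ra_{k(a-1)}(q,a)<(1-1/a)\tau_k(q)$. Two rounds of probes suffice.
\end{proposition}

The next theorem gives the law that takes its place.

\begin{theorem}[Quadratic workload-tail law]\label{thm:adaptive}
For all $q$, $a$ and $m$,
\[
\Ra_m(q,a)\ge W_m(q,a).
\]
There is a universal constant $C_0$ such that, for every real $m\ge0$,
\[
\Ra_{m'}(q,a)\le W_m(q,a)\qquad\text{for all integers }m'\ge C_0(m+\log^2a).
\]
\end{theorem}

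\paragraph{Source of the square.}
Suppose that, in one state, a known set of $a/g$ actions has mass $1/g$. Divide it into groups of $g$ actions and probe the mass of each group. Then assign to every action in the set the entire mass of its group. The result is a probability vector that dominates the truth on the set. It has agreement $1/g$ and costs $a/g^2$ probes. An adaptive evaluator finds a sufficiently heavy set by bisection, whereas a set chosen in advance may carry no mass. The lower bound shows that no linear probes, however they mix states and actions, improve on this scaling.

Let $m^{\rm fix}(\theta)$ and $m^{\rm ad}(\theta)$ be the least budgets giving radius at most $1-\theta$ on the uniform workload with $n$ atoms.

\begin{corollary}[Value of adaptivity]\label{cor:gain}
If $n\ge a\log^2a$ and $2/a\le\theta\le1$, then, with universal implied constants,
\[
m^{\rm fix}(\theta)\asymp na\theta,
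\qquad
m^{\rm ad}(\theta)\asymp na\theta^2.
\]
\end{corollary}

\begin{center}
\fbox{\parbox{0.9\linewidth}{\textbf{Adaptivity multiplies the probe cost by the target agreement.} Up to constants, doubling the agreement guaranteed by a uniform guess takes $n$ fixed probes and only $n/a$ adaptive ones.}}
\end{center}

The large saving concerns coarse recovery. Since $1-\theta\ge(1-\theta^2)/2$, we have $\sigma_k\ge\tau_k/2$. By \eqref{eq:tails}, adaptivity can therefore at most halve the error at a budget $k(a-1)$.

\subsection{Sharp constants for large action spaces}

\begin{theorem}[Large action spaces]\label{thm:large}
\leavevmode
\begin{enumerate}
\item[(i)] For every workload $q$ and real $k>0$,
\[
\sigma_k(q)\le\liminf_{a\to\infty}\Ra_{\lfloor ka\rfloor}(q,a)
\le\limsup_{a\to\infty}\Ra_{\lfloor ka\rfloor}(q,a)\le\sigma_{8k/9}(q).
\]
For $k\le1$, the index $8k/9$ may be replaced by $k/(1+k/2)$.
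\item[(ii)] For each fixed integer $g\ge1$, as $a\to\infty$ and uniformly in $n$,
\[
m^{\rm fix}(1/g)\sim\frac{na}{g},
\qquad
m^{\rm ad}(1/g)\sim\frac{na}{g^2}.
\]
\end{enumerate}
\end{theorem}

For $k\le1$, Cauchy--Schwarz gives $1-\sigma_k(q)=(k\sum_ip_i^2)^{1/2}$. By (i), this is the limiting adaptive agreement up to a factor $1+O(k)$. Fixed probes reach at most $kp_1$. Thus small adaptive budgets are governed by the collision probability of the workload, and small fixed budgets by its largest atom.

For power-law workloads we can also determine the constant as the error tends to zero.

\begin{theorem}[Power-law workloads]\label{thm:power}
Let $q$ be purely atomic with $p_i\sim Ci^{-\alpha}$, where $C>0$ and $\alpha>1$. If $a\to\infty$ and $m/a\to\infty$, at any relative rate, then
\[
\Rf_m(q,a)\sim\frac{C}{\alpha-1}\Bigl(\frac ma\Bigr)^{1-\alpha},
\qquad
\frac{\Ra_m(q,a)}{\Rf_m(q,a)}\longrightarrow\frac12\Bigl(1-\frac1{2\alpha}\Bigr)^{-\alpha}.
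\]
\end{theorem}

The limit is $8/9$ at $\alpha=2$ and tends to $\sqrt e/2$ as $\alpha\to\infty$. The adaptive upper bounds in both theorems use two rounds.

\paragraph{Packing interpretation.}
A probe behaves like a bin of capacity one. An action from a state with target agreement $\theta$ occupies space $\theta$ in it, and about $a\theta$ actions from that state must be placed. The total volume $a\sum_i\theta_i^2$ matches the lower bound. The factor $9/8$ is the loss from giving each state its own bins. On a power-law workload, bins shared between states can be filled with asymptotically no waste.

\section{Resulting evaluation laws}

\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
& Fixed probes & Adaptive probes\\
\midrule
Price of agreement $\theta$ & $a\theta-1$ & $\theta(a\theta-1)$\\
Allocation for large $a$ & read the head & $\theta_i=\min(1,\text{const}\cdot p_i)$\\
Error $1/2$ on $n$ equal atoms, large $a$ & $\sim na/2$ probes & $\sim na/4$ probes\\
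\bottomrule
\end{tabular}
\end{center}

Some finer questions are not settled here. We do not know whether the linear law holds for adaptive probes when $a=3$, or whether the factor $9/8$ can be lowered. At the budgets not covered by its equality case, Theorem~\ref{thm:fixed} only brackets the fixed radius. Finally, the additive term in Theorem~\ref{thm:adaptive} may not be optimal, although it cannot be $o(\log a)$. On a point mass $W_1\le1-a^{-1/2}$, and by Proposition~\ref{prop:one} that error requires at least $\frac12\log a$ probes.

\section{Related work}

The model and the binary law are due to Liu \cite{liu}. The problem belongs to optimal recovery \cite{tww,pietsch,stesin}, and in particular to the study of adaptivity on convex sets \cite{gal,novak,knu1,knu2}. Our proofs draw on convex partitions and balanced coverings \cite{tverberg,shapley,komiya}, pooled measurements \cite{dorfman,countmin}, and bin packing \cite{coffman}. Appendix Module II compares the results and attributes these ideas.

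\section{Conclusion}

With many actions, the workload-tail radius depends on how probes are chosen. Reading the head of the workload remains optimal for a fixed suite of $k(a-1)$ probes. An adaptive evaluator can first locate probability mass and then estimate it in pools. This makes the price of agreement quadratic, so partial recovery of many states becomes the better use of the budget.

\appendix
\section*{Module I. Proofs}

\section{Preliminaries}

For nonnegative $t,y_1,y_2,\dots$,
\begin{equation}\label{eq:sub}
\sum_l\min(t,y_l)\ge\min\Bigl(t,\sum_ly_l\Bigr).
\end{equation}
In upper bounds we may specify output rows of mass less than one, since completing them cannot lower agreement. Unspecified states receive the uniform distribution.

\paragraph{Reduction to finite workloads.}
It suffices to prove the lower bounds in Theorems~\ref{thm:fixed} and~\ref{thm:adaptive} for finite workloads. Given $\varepsilon>0$, partition $\mathcal X$, up to a null set, into finitely many cells, each an atom or of mass at most $\varepsilon$. Restrict $d$ to be constant on cells. By convexity of total variation, averaging the output over each cell does not increase its error. We obtain the finite problem whose weights are the cell masses.

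Both prices are at least $\theta-1/a$. Hence the cells that are not atoms contribute at most $\varepsilon m$ to the supremum in \eqref{eq:alloc}, and the allocation on the other cells is feasible for $q$. The finite bound therefore gives the general bound up to $\varepsilon m$. Let $\varepsilon\downarrow0$.

For $n$ states write $\mathcal K=(\Delta_a)^n$. If $T:\mathcal K\to\mathbb R^m$ is affine, each fiber of $T$ is defined by nonnegativity and $n+m$ equations. Thus
\begin{equation}\label{eq:vertex}
\text{every vertex of a fiber has at most $n+m$ nonzero entries.}
\end{equation}

\section{Fixed probes}

\begin{lemma}[A balanced fiber]\label{lem:balanced}
For every affine $T:\mathcal K\to\mathbb R^m$ there are a random point $V$ in a single fiber of $T$ and numbers $\theta_i\in[1/a,1]$ such that
\[
\Pr(V_{ij}>0)\le\theta_i\quad\text{for all }i,j,
\qquad
\sum_i(a\theta_i-1)\le m.
\]
\end{lemma}

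\begin{proof}
Let $\mathcal B$ be the family of sets $B\subseteq[n]\times[a]$ that meet every row and satisfy $|B|\le n+m$. For $B\in\mathcal B$ define the nonempty compact set
\[
Z_B=\{x\in\mathcal K:\ Tx=Tv\text{ for some }v\in\mathcal K\text{ with }\supp v\subseteq B\}.
\]
Every $x$ is a convex combination of vertices of its fiber. By \eqref{eq:vertex}, $x\in Z_B$ for some $B\in\mathcal B$ contained in $\supp x$. So, for $\varepsilon>0$, the weights
\[
\bigl(\varepsilon-\operatorname{dist}(x,Z_B)\bigr)_+\prod_{(i,j)\in B}x_{ij}
\]
have a positive sum. Normalize them to a probability $\nu_x$ on $\mathcal B$, and put $\pi_{ij}(x)=\nu_x\{B:(i,j)\in B\}$. The map $\pi$ is continuous, its row sums are at least one, and $x_{ij}=0$ implies $\pi_{ij}(x)=0$.

Apply Brouwer's theorem to $x\mapsto\operatorname{proj}_{\mathcal K}(x-\pi(x))$, with Euclidean projection. A fixed point $x$ satisfies $\langle\pi(x),y-x\rangle\ge0$ for every $y\in\mathcal K$. Hence $x_{ij}>0$ only if $\pi_{ij}(x)$ is minimal in row $i$. If that row of $x$ had a zero entry, the minimum would be zero, and the whole row of $\pi(x)$ would vanish. This is impossible. Thus $x$ has full support and $\pi(x)$ is constant on each row.

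Let $\varepsilon\downarrow0$ along a subsequence on which $x$ and $\nu_x$ converge, to $x^*$ and $\nu$. Then $\nu\{B:(i,j)\in B\}=\theta_i$ does not depend on $j$. Moreover $1/a\le\theta_i\le1$ and $a\sum_i\theta_i=\E_\nu|B|\le n+m$. If $\nu(B)>0$, then $x^*\in Z_B$, so the fiber of $x^*$ contains a point $v^B$ supported in $B$. Take $V=v^B$ with $B\sim\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Apply Lemma~\ref{lem:balanced} to the map formed by the probes. The output $c$ is constant on the fiber, and
\[
\E\agr(c_i,V_i)\le\sum_jc_{ij}\Pr(V_{ij}>0)\le\theta_i.
\]
Some point of the fiber therefore has error at least $1-\sum_ip_i\theta_i\ge\Lambda_m$.

For the upper bound, partition the actions of a state into groups of size at most $h$, and probe all group masses but one. If group $G$ has mass $w_G$, assign $w_G/h$ to each of its actions. By \eqref{eq:sub}, the agreement is at least $\sum_Gw_G/h$. Thus
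\begin{equation}\label{eq:groups}
\lceil a/h\rceil-1\text{ fixed probes give agreement at least }1/h\text{ on one atom.}
\end{equation}
Use $h=1$ on the first $k$ atoms and $h=a/(r+1)$ on the next. The error is at most $(1-1/a)\tau_k(q)-rp_{k+1}/a=\Lambda_m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Tverberg's theorem \cite{tverberg} states that any list of at least $(h-1)(m+1)+1$ points in $\mathbb R^m$ can be partitioned into $h$ parts whose convex hulls have a common point. Apply it, with $h=\lceil a/(m+1)\rceil$, to the answer vectors of the $a$ deterministic actions. This gives $h$ indistinguishable distributions with disjoint supports. Their agreements with any output sum to at most one, so the error is at least $1-1/h$. The matching upper bound is \eqref{eq:groups}.

For adaptive probes, maintain a family of disjointly supported distributions consistent with the answers so far. Initially there are $a$ of them. If there are $h$, the one-dimensional case of Tverberg's theorem gives $\lceil h/2\rceil$ disjointly supported mixtures with a common answer to the next probe. After $m$ probes, $\lceil a/2^m\rceil$ remain.
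\end{proof}

\section{The adaptive lower bound}

\begin{lemma}[Agreement and support]\label{lem:agr}
For $c,v\in\Delta_a$ and $A=\agr(c,v)$,
\[
A^2\le\bigl(|\supp v|-1+A\bigr)\langle c,v\rangle.
\]
\end{lemma}

\begin{proof}
For $j\in\supp v$ put $l_j=\min(c_j,v_j)$ and $u_j=\max(c_j,v_j)\in(0,1]$. Cauchy--Schwarz gives $A^2\le(\sum l_ju_j)(\sum l_j/u_j)$. The first factor is $\langle c,v\rangle$. For the second, sum
\[
\frac{l_j}{u_j}=1-\frac{u_j-l_j}{u_j}\le1-u_j+l_j\le1-v_j+l_j
\]
over $\supp v$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:adaptive}]
Run the procedure on the uniform kernel $\bar d$, and let $T$ be the map formed by the probes it makes. Every point in the fiber of $\bar d$ produces the same transcript, and hence the same output $c$. Write $\bar d=\E V$ for a random vertex $V$ of this fiber. By \eqref{eq:vertex}, the nonnegative numbers $t_i=\E|\supp V_i|-1$ sum to at most $m$.

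Put $A_i=\E\agr(c_i,V_i)$. Since $\E\langle c_i,V_i\rangle=1/a$, Lemma~\ref{lem:agr} and Cauchy--Schwarz give
\[
A_i^2\le\frac{t_i+A_i}{a},
\qquad\text{that is,}\qquad
A_i(aA_i-1)\le t_i.
\]
So $\theta_i=\max(A_i,1/a)$ is feasible for $W_m$. Some vertex has error at least $1-\sum_ip_iA_i\ge W_m$.
\end{proof}

\section{Adaptive procedures for all action spaces}

\begin{proof}[Proof of Proposition~\ref{prop:four}]
Choose a multiple $b$ of $a-1$ with $b(a-3)>(a-1)^2$, and take $2b$ equal atoms arranged in pairs. In the first round, use $a-1$ probes to learn all column sums $\sum_id_{ij}$. Choose an action $j$ whose sum is at least $2b/a$. In the second round, probe $w=d_{ij}+d_{i'j}$ for each pair $\{i,i'\}$. On both states of the pair, assign mass $\min(w,1)$ to $j$ and spread the rest evenly.

If $w\le1$, then \eqref{eq:sub} shows that the two agreements sum to at least
\[
w+\frac{2(1-w)}{a-1}.
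\]
If $w>1$ they sum to $w$, so the same bound holds. The bound is affine and increasing in $w$, and the average of $w$ is at least $2/a$. The agreements of all states therefore sum to at least
\[
\frac{3b}a+\frac{b(a-3)}{a(a-1)}>\frac{3b+a-1}a.
\]
We used $m=b+a-1$ probes, a multiple of $a-1$, and the right side equals $2b(1-\Lambda_m)$.
\end{proof}

For a finite set $I$ of atoms and $S\subseteq[a]$, one probe returns $\mu(I,S)=\sum_{i\in I,j\in S}d_{ij}$. Put $\kappa=\lceil\log a\rceil$.

\begin{lemma}[Pooling]\label{lem:pool}
Let $I$ be a set of $n\ge1$ atoms, let $g\in[a]$, and put $s=\lceil a/g\rceil$. There is an adaptive procedure with $\sum_{i\in I}\agr(c_i,d_i)\ge n/(8g)$ that uses at most
\[
3ns/g+\kappa+1+s\kappa\,\mathbf 1\{s<\kappa\}
\]
probes.
\end{lemma}

\begin{proof}
Partition $[a]$ into $g$ classes of size at most $s$. For any $I'\subseteq I$, at most $\kappa$ probes find a class $S$ with $\mu(I',S)\ge|I'|/g$. To do this, repeatedly split the list of classes as evenly as possible and keep the part with the larger average mass.

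\emph{Case $n<g$.} Put $h=\lceil g/n\rceil\le2g/n$, and find a class $S$ with $\mu:=\mu(I,S)\ge n/g\ge1/h$. Split $S$ into at most $\lceil s/h\rceil\le ns/g+1$ groups of size at most $h$, and probe $w_G=\mu(I,G)$ for each group. For $i\in I$ and $j\in G$ set $c_{ij}=w_G/(h\mu)\le w_G$. Each row has mass at most one. By \eqref{eq:sub}, the total agreement is at least $\sum_Gw_G/(h\mu)=1/h\ge n/(2g)$.

\emph{Case $n\ge g$.} Form $b=\lfloor n/g\rfloor\ge n/(2g)$ disjoint blocks of $g$ atoms, all initially open. Repeat the following stage until at least $b/2$ blocks are closed or $s$ stages are complete.
\begin{enumerate}
\item If $u$ blocks are open, find a class $S$ whose mass on their union is at least $u$.
\item Probe $\mu_B=\mu(B,S)$ for every open block $B$.
\item Close each of these blocks that has $\mu_B\ge1/2$. For such a block, probe $w_j=\mu(B,\{j\})$ for $j\in S$, and set $c_{ij}=w_j/\mu_B$ for $i\in B$ and $j\in S$.
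\end{enumerate}
By \eqref{eq:sub}, a closed block has total agreement at least $\min(1,\mu_B)\ge1/2$. Since $\min(x,y)\ge xy$ on $[0,1]^2$, its total agreement is also at least $\sum_jw_j^2/\mu_B\ge\mu_B/s$.

The blocks closed in any one stage satisfy $\sum_B\mu_B\ge u/2>b/4$. Each stage therefore closes at least one block and contributes agreement at least $b/(4s)$. Under either stopping condition the total agreement is at least $b/4\ge n/(8g)$.

There are at most $\min(s,b)$ stages. Steps 2 and 3 cost at most $sb$ probes each in total. Step 1 costs at most $\min(s,b)\kappa$ in total, which is at most $sb$ when $s\ge\kappa$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:adaptive}]
The claim is immediate if $m=0$, or if $m$ probes suffice to read every atom. Otherwise, for $\lambda>0$ set
\[
\theta_i=\min\Bigl\{1,\max\Bigl\{\frac1a,\frac{1+p_i/\lambda}{2a}\Bigr\}\Bigr\}.
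\]
This value maximizes $p_i\theta-\lambda\theta(a\theta-1)$ on $[1/a,1]$. Only the finitely many atoms with $p_i>\lambda$ have positive price. The total price is continuous in $\lambda$, vanishes for large $\lambda$, and exceeds $m$ for small $\lambda$. Choose $\lambda$ so that it equals $m$. Then $(\theta_i)$ is optimal for $W_m$.

For $t\ge0$ let $J_t=\{i:2^t\lambda<p_i\le2^{t+1}\lambda\}$, and let $m_t$ be the price paid on $J_t$. On $J_t$ we have $\theta_i\le\min(1,2^{t+1}/a)$. For $t\ge1$ put $I_t=J_t$. Let $I_0$ consist of the $\lceil\sum_{J_0}(a\theta_i-1)\rceil$ heaviest atoms of $J_0$. Since $0\le a\theta_i-1\le1$ on $J_0$, we have $\sum_{J_0}p_i(a\theta_i-1)\le\sum_{I_0}p_i$. It is therefore enough to guess uniformly outside the sets $I_t$ and to ensure
\begin{equation}\label{eq:target}
\sum_{i\in I_t}p_i\agr(c_i,d_i)\ge\min\Bigl(1,\frac{2^{t+1}}a\Bigr)\sum_{i\in I_t}p_i
\qquad\text{for every }t.
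\end{equation}

Put $n_t=|I_t|$ and $r_t=\min(a,2^t)$. For $t\ge1$ and $i\in I_t$ we have $a\theta_i\ge\max(3/2,r_t/2)$, so the price of $i$ is at least $(a\theta_i)^2/(3a)\ge r_t^2/(12a)$. Also $n_0\le1+am_0$, because $\theta_i\ge1/a$. Hence
\begin{equation}\label{eq:count}
\sum_tn_tr_t^2/a\le12m+1.
\end{equation}

Consider a nonempty $I_t$. If $2^{t+5}>a$, read its atoms completely. This costs at most $n_ta\le2^{10}n_tr_t^2/a$ probes. Otherwise apply Lemma~\ref{lem:pool} with $g=\lfloor a/2^{t+5}\rfloor$. The weighted agreement is at least
\[
2^t\lambda\,\frac{n_t}{8g}\ge\frac{2^{t+1}}a\,2^{t+1}\lambda n_t,
\]
which gives \eqref{eq:target}. Here $g\ge a/2^{t+6}$ and $2^{t+5}\le s\le2^{t+6}$, so $3n_ts/g\le3\cdot2^{12}n_tr_t^2/a$.

The lemma is used at most $\kappa$ times, and the values of $s$ below $\kappa$ sum to at most $4\kappa$. By \eqref{eq:count}, the total number of probes is at most
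\[
3\cdot2^{12}(12m+1)+\kappa(\kappa+1)+4\kappa^2=O(m+\log^2a).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gain}]
Theorem~\ref{thm:fixed} gives $n(a\theta-1)\le m^{\rm fix}(\theta)\le n(a\theta-1)+a-1$. The quadratic price is convex and increasing on $[1/a,1]$. So on a uniform workload $W_m\le1-\theta$ holds exactly when $m\ge n\theta(a\theta-1)$. Under the hypotheses, $a\theta/2\le a\theta-1\le a\theta$, $a\le n$, and $n\theta(a\theta-1)\ge\log^2a$. Now apply Theorem~\ref{thm:adaptive}.
\end{proof}

\section{Two-round procedures and sharp constants}

A \emph{design} is a finite family of bins. Each bin $B$ has a real multiplicity $\beta_B>0$ and finitely many items. Each item $e$ has an owner atom $i(e)$ and a size $w_e>0$. Write $\beta_e$ for the multiplicity of its bin. We require
\begin{equation}\label{eq:design}
\sum_{e\in B}w_e\le1\quad\text{for every bin }B,
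\qquad
\sum_{e:i(e)=i}\frac{\beta_e}{w_e}\le1\quad\text{for every atom }i.
\end{equation}

\begin{lemma}[From packings to probes]\label{lem:design}
Let a design have $E$ items, and put $L=\lceil\sqrt a\rceil$. There is a two-round procedure with at most $L^2\sum_B\beta_B+9LE$ probes that achieves
$\agr(c_i,d_i)\ge\sum_{e:i(e)=i}\beta_e$ for every atom $i$.
\end{lemma}

\begin{proof}
Partition $[a]$ into $L$ chunks of size at most $L$, allowing empty chunks. In the first round, probe the mass $\mu_{il}$ of each chunk $l$ at each owner $i$. This takes at most $LE$ probes.

\emph{Splitting a row.} Fix an owner $i$ with $E_i$ items. By \eqref{eq:design}, their multiplicities sum to at most one. Add a dummy item so that the sum is one. Consider nonnegative arrays $(z_{el})$, indexed by these items and the chunks, with
\[
\sum_ez_{el}=1,\qquad\sum_lz_{el}=\beta_eL,\qquad\sum_lz_{el}\mu_{il}=\beta_e.
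\]
This polytope contains $z_{el}=\beta_e$. Choose a vertex. It has at most $L+2(E_i+1)$ nonzero entries, and at least one in every chunk. Call a chunk shared if it has two or more. The shared chunks then contain at most $4(E_i+1)\le8E_i$ nonzero entries in total.

An item $e$ uses at most $\beta_eL$ unshared chunks, since its entries there equal one. Let $h_e$ be the number of shared chunks it uses. Discard the dummy and define $\xi^e_j=z_{el}d_{ij}$ for $j$ in chunk $l$. Then $\sum_j\xi^e_j=\beta_e$ and $\sum_{e:i(e)=i}\xi^e\le d_i$. Each $\xi^e$ is supported on a known list of at most $L(\beta_eL+h_e)$ actions. Summing over all owners, $\sum_eh_e\le8E$.

\emph{Pooling the pieces.} Let $j(e,t)$ be the $t$th action on the list of $e$. In the second round, for each bin $B$ and each $t$ up to the length of its longest list, probe
\[
y_{B,t}=\sum_{e\in B}w_e\,\xi^e_{j(e,t)},
\]
omitting items whose lists are exhausted. This takes at most $L^2\sum_B\beta_B+8LE$ probes. By \eqref{eq:design}, $\sum_ty_{B,t}\le\beta_B$.

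For each $e\in B$ and each position $t$ on its list, add mass $y_{B,t}/w_e\ge\xi^e_{j(e,t)}$ to action $j(e,t)$ in the output row of $i(e)$. Item $e$ adds at most $\beta_e/w_e$ in total, so every output row has mass at most one. Both $c_i$ and $d_i$ dominate $\sum_{e:i(e)=i}\xi^e$, which proves the agreement bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Given $\theta\in(0,1]$, write $\theta=u/g+(1-u)/(g+1)$ with an integer $g\ge1$ and $u\in[0,1]$. Give one atom two bins. The first has $g$ items of size $1/g$ and multiplicity $u/g^2$. The second has $g+1$ items of size $1/(g+1)$ and multiplicity $(1-u)/(g+1)^2$. Omit a bin of multiplicity zero. This satisfies \eqref{eq:design} and gives agreement $\theta$. The total multiplicity is
\begin{equation}\label{eq:chi}
\chi(\theta)=\frac{(2g+1)\theta-1}{g(g+1)}
\le\Bigl(1+\frac1{4g(g+1)}\Bigr)\theta^2\le\frac98\theta^2,
\end{equation}
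where we used $y-1\le y^2/4$ with $y=(2g+1)\theta$.

(i) Scaling an allocation shows that $1-\sigma_{tk}\le\sqrt t\,(1-\sigma_k)$ for $t\ge1$. Since $\sigma_k$ is also monotone, it is continuous for $k>0$. The lower bound now follows from Theorem~\ref{thm:adaptive} and \eqref{eq:tails}.

For the upper bound, take a finitely supported allocation with $\sum_i\theta_i^2<8k/9$. Then $\sum_i\chi(\theta_i)<k$, with $\chi(0)=0$. For large $a$, Lemma~\ref{lem:design} realizes this allocation with at most $\lfloor ka\rfloor$ probes. Such allocations approach the supremum defining $\sigma_{8k/9}$. If $k\le1$ and $\theta_i\le\sqrt k$, then the corresponding $g$ satisfies $4g(g+1)\ge2(g+1)^2\ge2/k$. The factor in \eqref{eq:chi} is then at most $1+k/2$.

(ii) Theorem~\ref{thm:fixed} and \eqref{eq:groups} give $n(a/g-1)\le m^{\rm fix}(1/g)\le n(\lceil a/g\rceil-1)$. For $a\ge g$, Theorem~\ref{thm:adaptive} and convexity give $m^{\rm ad}(1/g)\ge(n/g)(a/g-1)$. The design above with $u=1$ gives $m^{\rm ad}(1/g)\le n(L^2/g^2+9Lg)$.
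\end{proof}

The next lemma is a discrete form of the known fact that decreasing size distributions pack without waste \cite{coffman}. A \emph{slot} is an item that has no owner yet.

\begin{lemma}[Packing decreasing demands]\label{lem:pack}
Let $M$ be a power of two and let $D_1\ge\dots\ge D_{M-1}\ge0$. There are at most $M^2$ bins, each with slot sizes summing to exactly one, in which the slots of size $l/M$ have total multiplicity $D_l$ for each $l$. The multiplicities of the bins sum to $\sum_lD_l\,l/M$.
\end{lemma}

\begin{proof}
The vector $(D_l)$ is a nonnegative combination of indicators of the sets $\{1,\dots,b\}$ with $b<M$. It suffices to realize each indicator with at most $b$ bins. We use induction on $b$, the case $b=0$ being empty.

Let $P\le M$ be the least power of two greater than $b$. For each $l$ with $P-b\le l\le b$, form a bin with $M/P$ slots of size $l/M$ and $M/P$ slots of size $(P-l)/M$. Give it multiplicity $P/(2M)$. These $2b-P+1$ bins are full, and they give each size in this range total multiplicity one. The remaining set $\{1,\dots,P-b-1\}$ is handled by induction. The last assertion holds because all bins are full.
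\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Put $k=m/a$. We have $\tau_k(q)\sim Ck^{1-\alpha}/(\alpha-1)$. Applying Theorem~\ref{thm:fixed} at the two multiples of $a-1$ adjacent to $m$ gives the fixed asymptotics. Set
\[
\rho=1+\int_1^\infty t^{-2\alpha}dt=\frac{2\alpha}{2\alpha-1},
\qquad
\omega=\int_1^\infty(t^{-\alpha}-t^{-2\alpha})\,dt=\frac{\rho}{2(\alpha-1)}.
\]
We show that $\Ra_m\sim C\omega(k/\rho)^{1-\alpha}$. Dividing by the fixed asymptotics then gives $\rho^\alpha/2$, as claimed.

\emph{Lower bound.} For $N>0$, the value $\theta_i=\min(1,p_iN^\alpha/C)$ maximizes $p_i\theta-C\theta^2/(2N^\alpha)$ on $[0,1]$. This allocation is therefore optimal for $\sigma$ at the budget $\sum_i\theta_i^2$, which is continuous in $N$. As $N\to\infty$, comparison with integrals gives
\[
\sum_i\theta_i^2\sim\rho N,
\qquad
\sum_ip_i(1-\theta_i)\sim C\omega N^{1-\alpha}.
\]
Hence $\sigma_k\sim C\omega(k/\rho)^{1-\alpha}$. Apply Theorem~\ref{thm:adaptive} and \eqref{eq:tails}.

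\emph{Upper bound.} Fix a power of two $M$, and for large $N$ use the targets
\[
\theta_i=M^{-1}\bigl\lfloor M\min\{1,(N/i)^\alpha\}\bigr\rfloor.
\]
Reaching them gives error at most
\begin{equation}\label{eq:err}
\sum_ip_i(1-\theta_i)\le CN^{1-\alpha}\Bigl(\omega+\frac1{M(\alpha-1)}+o(1)\Bigr).
\end{equation}
Read the atoms $i\le N$ completely, using at most $Na$ probes.

Put $\gamma=1/\alpha$. For $1\le l<M$, at most $NM^\gamma(l^{-\gamma}-(l+1)^{-\gamma})+1$ atoms have target $l/M$. Their targets sum to at most
\[
D_l=1+NM^{\gamma-1}(l+1)\bigl(l^{-\gamma}-(l+1)^{-\gamma}\bigr)
=1+NM^{\gamma-1}\gamma\int_0^1\frac{l+1}{l+u}\,(l+u)^{-\gamma}\,du.
\]
The integral form shows that $D_l$ is nonincreasing in $l$. Lemma~\ref{lem:pack} packs these demands in bins of total multiplicity at most $M+Nv_M$, where
\[
v_M=\sum_{l=1}^{M-1}\frac{l(l+1)}{M^2}\int_{l/M}^{(l+1)/M}\gamma u^{-\gamma-1}du.
\]
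On the $l$th interval, $l(l+1)/M^2\le2u^2$. Dominated convergence gives $v_M\to\int_0^1\gamma u^{1-\gamma}du=\rho-1$ as $M\to\infty$.

We now assign owners. Represent a bin by an interval whose length is its multiplicity, and each of its slots by a copy of that interval. Lay the slots of size $l/M$ end to end, and give consecutive segments of length $l/M$ to the atoms with that target. Cut each bin into separate bins wherever ownership changes in one of its slots, and discard unowned slots. There are $O_M(N)$ cuts and at most $M$ slots per bin, so the result has $O_M(N)$ items. Every owner $i$ satisfies
\[
\sum_{e:i(e)=i}\beta_e=\theta_i,
\qquad
\sum_{e:i(e)=i}\beta_e/w_e=1.
\]
This is a design. By Lemma~\ref{lem:design}, all targets are reached in two rounds with at most
\[
Na+L^2(M+Nv_M)+O_M(NL)=Na\bigl(1+v_M+o(1)\bigr)
\]
probes, as $a,N\to\infty$ at any relative rate. Take $N=k/(1+v_M+1/M)$, so that this count is eventually at most $m$. Substitute in \eqref{eq:err}, let $a,k\to\infty$, and then let $M\to\infty$.
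\end{proof}

\section*{Module II. Theoretical positioning}

\paragraph{The binary radius and classical widths.}
The closest result is the workload-tail theorem of \cite{liu}. On finite workloads it corresponds to the exact widths of diagonal operators from $\ell_\infty$ to $\ell_1$, going back to Pietsch and Stesin \cite{pietsch,stesin}. We take from Liu's proof the reduction to finite partitions, the transcript of the uniform kernel, and the count of free coordinates at a vertex. That proof ends with an antipodal pair. Lemmas~\ref{lem:balanced} and~\ref{lem:agr} replace this step for fixed and adaptive probes respectively. Diameter bounds would not suffice, because they determine a radius only within a factor of two. For example, on one state any $m\le a-2$ fixed probes leave a fiber of diameter one, while the radius ranges from $1-1/a$ down to $1/2$.

\paragraph{Adaptivity on convex sets.}
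On symmetric convex sets, deterministic adaptivity improves the error by at most a constant factor \cite{gal,tww}. Novak \cite{novak} studied the nonsymmetric case, where it can help more. Krieg, Novak and Ullrich \cite{knu1,knu2} bound the possible gain on all convex sets. Their latest result says that the optimal error of $2m-1$ fixed measurements is at most $27m$ times that of $m$ adaptive ones. These general comparisons do not determine either radius on a weighted product of simplices. Filmus, Moran and Nesterova \cite{fmn} also separate radius from diameter, for noisy linear queries in Euclidean space, where Jung's theorem controls the limiting error.

\paragraph{Balanced coverings.}
Lemma~\ref{lem:balanced} can be read as a fractional Tverberg statement for products of simplices. Its proof follows the pattern of the KKMS theorem \cite{shapley} and Komiya's extension to polytopes \cite{komiya}. The fixed-probe part of Proposition~\ref{prop:one} is a direct consequence of Tverberg's theorem.

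\paragraph{Pooling and packing.}
Testing a pool before its members is the basic idea of group testing \cite{dorfman}. Bounding a nonnegative coordinate by the mass of its pool underlies the Count-Min sketch \cite{countmin}. Perfect packing of decreasing distributions is classical \cite{coffman}. Here the overestimates must fit inside a probability vector in every state. That constraint produces the quadratic price, and Lemma~\ref{lem:agr} shows that the same price binds every adaptive procedure.

\end{document}
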